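# Polynomial-Depth Approximation by Well-Conditioned Affine Coupling Flows via Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine coupling networks are a standard architecture for normalizing flows, and their numerical stability depends on the conditioning of their Jacobians. Which distributions they can approximate while remaining well conditioned has been an open question. The known guarantee covers strongly log-concave targets, pads them to twice their dimension, and states no bound on the depth. We show that networks with a fixed split and no padding can follow any regular transport ODE to total variation error $\varepsilon$. The depth is polynomial in the dimension, in $1/\varepsilon$ and in the smoothness of the velocity. On any prescribed ball of inputs, every run of consecutive layers obeys the bi-Lipschitz bounds of the ODE up to a factor $1+\varepsilon$. For log-concave targets with condition number $\kappa$, this gives the optimal Jacobian condition number $(1+o(1))\sqrt\kappa$. For arbitrary bounded data smoothed by Gaussian noise, it gives conditioning independent of the accuracy and the dimension. We also prove that polynomial growth of the depth with the smoothness parameter is necessary.

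## 1 Introduction

Normalizing flows represent a distribution as the image of a source distribution under an invertible network. In affine coupling networks (Dinh et al., 2017), the coordinates are split into two blocks, and each layer rescales and shifts one block by functions of the other. Inverses and likelihoods are then cheap to compute, but they become unreliable when the Jacobians are nearly singular (Behrmann et al., 2021).

Koehler et al. (2021) proved that three such layers are universal in Wasserstein distance, using a construction whose conditioning deteriorates as the error tends to zero. This led Lee et al. (2021) to ask which distributions can be approximated by *well-conditioned* coupling networks. They gave a positive answer for strongly log-concave distributions padded with independent Gaussian coordinates. Their argument needs the padding, does not reach multimodal targets, and states no depth bound. We study the question that remains:

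**Can unpadded affine coupling networks of polynomial depth approximate general smooth distributions, with conditioning that does not depend on the accuracy?**

A natural plan is to let the network integrate a well-conditioned ODE. This meets two obstacles. First, the velocity is an arbitrary function of all $d$ coordinates, while a layer reads only one block. Expanding the velocity in monomials or Fourier modes takes exponentially many terms, and compressing both blocks into one destroys the conditioning. Second, comparing trajectories by Grönwall's inequality loses a factor exponential in the Lipschitz constant of the velocity, which is large for multimodal data.

The second obstacle is removed by an idea that Liu et al. (2025) used to analyze ODE samplers for stochastic interpolants. They regard a numerical scheme as the exact flow of a modified velocity, and bound its total variation (TV) error by velocity and divergence errors averaged under the true law. We apply this idea to a network architecture. To remove the first obstacle, we prove that polynomially many coupling layers perform *exactly* one forward Euler step for a drift that is $C^1$-close to any given one.

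**Contributions.**

- We prove that coupling networks with any fixed split follow regular transport ODEs at polynomial depth. The conditioning of every run of consecutive layers is controlled, and each single layer is nearly an isometry (Theorem 3).
- For strongly log-concave targets, we improve on Lee et al. (2021) by removing the padding, bounding the depth, controlling the TV error and attaining the optimal conditioning (Corollary 4). We also treat multimodal targets and data-to-data transport (Corollary 5).
- We show that a polynomial dependence of the depth on the smoothness parameter cannot be avoided, however expressive the individual layers are (Theorem 8).

## 2 Related Works

### 2.1 Expressivity of Normalizing Flows

Teshima et al. (2020) proved $L^p$ universality of affine coupling networks, and Lyu et al. (2022) obtained $C^k$ approximation after padding with a zero. Draxler et al. (2024) used individually bi-Lipschitz layers and proved convergence of a surrogate quantity, the loss improvement available from one more layer. They bound neither the depth nor the conditioning of the composition.

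The closest result is that of Lee et al. (2021). For $\rho\propto e^{-U}$ with $I_d\preceq\nabla^2U\preceq\kappa I_d$, they approximate $\rho\otimes\mathcal N(0,I_d)$ in $W_1$, with conditioning $\kappa^{O(1)}$ on a compact set. Their explicit bound on the condition number is at least $\kappa^2$.

Iske and Schönlieb (2026) showed that bi-Lipschitz probability flow maps are universal in $L^1$, without fixing an architecture. Geshkovski and Ruiz-Balet (2026) proved TV bounds for single-neuron ODEs. Their construction needs at least of order $\varepsilon^{-d}$ switches in general, and $O(\varepsilon^{-2})$ under Sobolev smoothness above $d/2+2$.

### 2.2 Analysis of Transport ODEs

Our TV estimate follows Liu et al. (2025), who build on a lemma of Li et al. (2025). We also use their conditional moment formulas for derivatives of the velocity. For a Gaussian source, the Lipschitz constants in our corollaries are known for unrestricted transport maps (Caffarelli, 2000; Kim and Milman, 2012; Mikulincer and Shenfeld, 2023). What we add is that coupling networks attain them.

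Generating vector fields by commutators is standard in geometric control (Agrachev and Caponigro, 2009), and density of compositions of shears goes back to Andersén and Lempert (1992). Our polynomial bound rests on the random self-reduction of polynomials (Beaver and Feigenbaum, 1990), combined with Maurey's sampling argument (Pisier, 1981).

Koehler et al. (2021) write one block into the fine digits of the other after clearing space by a strong contraction. We leave the existing digits in place and cancel their effect, in the spirit of catalytic computation (Buhrman et al., 2014).

## 3 Background on Coupling Flows and Stochastic Interpolants

Fix a split $z=(x,y)\in\mathbb R^m\times\mathbb R^n$ with $1\le m\le n$ and $d=m+n$. An *affine coupling layer* is a map of the form
$$(x,y)\mapsto\big(x,\;e^{s(x)}\odot y+g(x)\big)\qquad\text{or}\qquad(x,y)\mapsto\big(e^{s(y)}\odot x+g(y),\;y\big),$$
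where the *conditioners* $s,g$ are continuous. A network of depth $N$ is a composition $f=f_N\circ\dots\circ f_1$. Its *prefixes* are $f_{1:i}=f_i\circ\dots\circ f_1$, with $f_{1:0}=\mathrm{id}$.

Let $B_R$ be the closed ball of radius $R$ about the origin. We call the network **$(K_-,K_+)$-conditioned on $B_R$** if, for all $0\le i<j\le N$ and all distinct $z,z'\in B_R$,
$$\frac1{K_-}\le\frac{\|f_{1:j}(z)-f_{1:j}(z')\|}{\|f_{1:i}(z)-f_{1:i}(z')\|}\le K_+ .$$
In particular, the singular values of $\nabla f$ lie in $[1/K_-,K_+]$.

Restricting to a bounded set is necessary. A layer with nonconstant $s$ is not globally Lipschitz, and networks with constant Jacobian determinant are not universal (Draxler et al., 2024).

Derivative tensors carry the operator norm. We write $\|g\|_{C^p(A)}=\max_{k\le p}\sup_A\|\nabla^kg\|$, and omit $A$ when it is the whole space.

A stochastic interpolant (Albergo et al., 2023) is a process $z_t=I_t+\gamma(t)\xi$. Here $I_t$ is a function of $t$ and of a random pair $(z_0,z_1)$, and $\xi\sim\mathcal N(0,I_d)$ is independent of the pair. The density $\rho(t)$ of $z_t$ solves
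$$\partial_t\rho+\nabla\cdot(\rho b)=0 \tag{1}$$
with $b(t,z)=\mathbb E[\dot z_t\mid z_t=z]$.

Conditioning on $z_t=z$ reweights the law of the pair by $\exp(-\|z-I_t\|^2/2\gamma^2)$. For a vector $\Lambda=\Lambda(z_0,z_1)$, differentiation under the integral therefore gives
$$\nabla\mathbb E[\Lambda\mid z]=\gamma^{-2}\,\mathbb E[\bar\Lambda\otimes\bar I_t\mid z],\qquad\nabla^2\mathbb E[\Lambda\mid z]=\gamma^{-4}\,\mathbb E[\bar\Lambda\otimes\bar I_t\otimes\bar I_t\mid z], \tag{2}$$
where bars denote conditional centering (Liu et al., 2025, Appendix A).

## 4 Main Results for Well-Conditioned Approximation

Let $(\rho(t))_{t\in[0,T]}$, with $T\le1$, be probability densities satisfying (1). We make two assumptions, with a common constant $L\ge2$.

**Assumption 1.** The maps $b$, $\nabla b$ and $\nabla^2b$ are continuous in $(t,z)$, and
$$\|b(t,0)\|,\ \|\nabla b(t,z)\|,\ \|\nabla^2b(t,z)\|\le L,\qquad\langle z,b(t,z)\rangle\le L\|z\|.$$

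Only two spatial derivatives are required, whatever the dimension. The last inequality limits the speed at which trajectories move outward.

**Assumption 2.** The density $\rho$ is positive and $C^1$ in $(t,z)$, and for every $t$,
$$\mathbb E_{\rho(t)}\|z\|^2\le L^2,\qquad\mathbb E_{\rho(t)}\|\nabla\log\rho(t,z)\|^2\le L^2 .$$

For an interpolant, $\nabla\log\rho=-\gamma^{-1}\mathbb E[\xi\mid z]$, so the second expectation is at most $d/\gamma^2$.

To measure the conditioning of the ODE, let $\ell_\pm\ge0$ be integrable functions with
$$-\ell_-(t)\le\langle u,\nabla b(t,z)u\rangle\le\ell_+(t)$$
for all $z$ and all unit vectors $u$. Put $K_\pm=\exp\int_0^T\ell_\pm(t)\,dt$. The exact flow between any two times changes distances by a factor in $[1/K_-,K_+]$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for every split, every $\varepsilon\in(0,1)$ and every $R\ge1$, there is an affine coupling network $f$ on $\mathbb R^d$ with smooth conditioners and depth*
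$$N\le(dLR/\varepsilon)^C$$
*such that:*

1. *$\mathrm{TV}(f_\#\rho(0),\rho(T))\le\varepsilon$;*
2. *the network is $((1+\varepsilon)K_-,(1+\varepsilon)K_+)$-conditioned on $B_R$;*
3. *each layer $f_{i+1}$ is $(1+\varepsilon)$-bi-Lipschitz on $f_{1:i}(B_R)$.*

The depth bound does not involve $K_\pm$, which may be as large as $e^L$. This is the gain from measuring errors under the true law.

The theorem bounds the number of layers and makes no claim about the size of the conditioners. They can be taken from any class that is $C^1$-dense on compact sets, such as polynomials or tanh networks, at the same depth. Indeed, the prefixes then converge in $C^1$ on compact sets. This preserves (2) and (3) of the theorem up to an arbitrarily small loss, and the TV bound by Scheffé's lemma for the pulled-back densities.

### 4.1 Complexity for Specific Interpolants

Both corollaries below are proved in Appendix B.4.

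**Strongly log-concave targets.** Here we use $z_t=tz_1+\sqrt{1-t^2}\,\xi$, stopped shortly before $t=1$.

**Corollary 4.** *Let $\rho_*\propto e^{-U}$, where $U\in C^2$ is minimized at $0$ and $I_d\preceq\nabla^2U\preceq\kappa I_d$. For $\varepsilon\in(0,1)$ and $R\ge1$, there is a network of depth at most $(d\kappa R/\varepsilon)^C$ that satisfies $\mathrm{TV}(f_\#\mathcal N(0,I_d),\rho_*)\le\varepsilon$ and is $((1+\varepsilon)\sqrt\kappa,\,1+\varepsilon)$-conditioned on $B_R$.*

**Data-to-data transport.** Here we interpolate both the data and the noise level linearly.

**Corollary 5.** *Let $\gamma_0\ge\gamma_1>0$. For $i=0,1$, let $\rho_i=\mu_i*\mathcal N(0,\gamma_i^2I_d)$, where $\mu_i$ is any probability measure on $B_{r_i\gamma_i}$. Then Theorem 3 applies with $\rho(0)=\rho_0$, $\rho(T)=\rho_1$ and*
$$K_+=e^{(r_0+r_1)^2/2},\qquad K_-=\frac{\gamma_0}{\gamma_1}\,K_+ .$$
*The depth is polynomial in $d,r_0,r_1,\gamma_0,1/\gamma_1,R$ and $1/\varepsilon$.*

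A Gaussian source corresponds to $r_0=0$. The number of modes of the target is unrestricted.

The constants $\sqrt\kappa$ and $e^{r_1^2/2}$ are optimal for any architecture. As $\varepsilon\to0$ and $R\to\infty$, the Arzelà–Ascoli theorem produces an exact transport map with the limiting constants. A map from $\mathcal N(0,I_d/\kappa)$ to $\mathcal N(0,I_d)$ has Lipschitz constant at least $\sqrt\kappa$, by the Poincaré inequality. A map from $\mathcal N(0,I_d)$ to the equal mixture of $\mathcal N(\pm r_1\mathbf e_{x_1},I_d)$ has Lipschitz constant at least $e^{r_1^2/2}$, by Gaussian isoperimetry applied to the preimage of $\{x_1\le0\}$.

### 4.2 Proof Sketch of Theorem 3

The main new ingredient is the following proposition.

**Proposition 6.** *There is an absolute constant $C$ with the following property. Let $v$ be a $C^2$ vector field on $\mathbb R^d$, let $R\ge1$ and $\eta\in(0,1)$, and let*
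$$Q\ge\max\{d,\ R,\ 1/\eta,\ \|v\|_{C^2(B_{R+1})}\}.$$
*For every $0<h\le Q^{-C}$, there is a network $\Psi$ with smooth conditioners and depth at most $Q^C$ such that*
$$\Psi=\mathrm{id}+h(v+\mathcal E)\quad\text{with}\quad\|\mathcal E\|_{C^1(B_R)}\le\eta .$$
*Moreover, every prefix $P$ of $\Psi$ satisfies $\|P-\mathrm{id}\|_{C^1(B_R)}\le\eta$.*

For a component $F\mathbf e$ of $v$, where $\mathbf e$ is a coordinate direction in the $y$ block, the proof uses two approximations in $C^1$:
$$F(z)\,\mathbf e\overset{\text{(a)}}{\approx}\frac{\text{const}}M\sum_{l=1}^M\cos\Big(\sum_{k=0}^DG_{lk}\big(y+\sigma_{lk}(x)\big)\Big)\mathbf e\overset{\text{(b)}}{\approx}\sum_i[W_i,V_i].$$

In step (a), a tiny shear adds $k$ times the grid index $X$ of $x$ to the fine digits $u$ of $y$. A conditioner then sees $u+kX$, and $u$ is arbitrary. A finite-difference identity nevertheless recovers any function of $X$, modulo $2\pi$, from polynomially many such readings.

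Step (b) obtains each cosine from two Lie brackets of fields whose flows are coupling networks. Commutators of these flows for time $\sqrt h$ then produce the Euler step.

Once the network is an Euler scheme, its distributional error is controlled by the following form of Lemma 3.2 of Li et al. (2025).

**Lemma 7.** *Let $\rho>0$ be a $C^1$ solution of (1). Let $\Phi_t$ be diffeomorphisms of $\mathbb R^d$ with $\Phi_0=\mathrm{id}$ and $\partial_t\Phi_t=\tilde b(t,\Phi_t)$. Suppose that $b$, $\tilde b$ and their Jacobians are continuous on each of finitely many time intervals. Then*
$$\mathrm{TV}\big((\Phi_T)_\#\rho(0),\rho(T)\big)\le\frac12\int_0^T\mathbb E_{\rho(t)}\big|\nabla\cdot(\tilde b-b)+\langle\tilde b-b,\nabla\log\rho\rangle\big|\,dt .$$

The conditioning bound follows because each Euler step has nearly the same one-sided Lipschitz bounds as $b$, and the layers inside a step stay near the identity. Complete proofs are in Appendices A and B.

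## 5 Main Results for the Necessary Depth

Without a conditioning requirement, three layers suffice for Wasserstein approximation. With the requirement, no fixed depth is enough for TV approximation, even at constant accuracy.

**Theorem 8.** *Fix the split and $K\ge1$. There are constants $c,\varepsilon_0,R_0>0$, depending only on $d$ and $K$, such that the following holds for all large $L$. There is a path satisfying Assumptions 1 and 2, with $T=1$, $\rho(0)=\mathcal N(0,I_d)$ and $K_\pm\le2$, for which every network that is $(K,K)$-conditioned on $B_{R_0}$ and satisfies $\mathrm{TV}(f_\#\rho(0),\rho(1))\le\varepsilon_0$ has depth*
$$N\ge c\,L^{m/(n+1)} .$$

### 5.1 Complexity for the Balanced Split

When $m=n$, the lower bound is $cL^{d/(d+2)}$. Fix $K\ge4$ and the other parameters. By Theorems 3 and 8, the worst-case depth over paths with $K_\pm\le2$ is then $L^{\Theta(1)}$. Both the upper and the lower exponent are bounded away from $0$ and $\infty$, uniformly in $d$.

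### 5.2 Proof Sketch of Theorem 8

We compare metric entropies, as in Vitushkin's work on superpositions (see Kolmogorov and Tikhomirov, 1959). At scale $1/L$ there are $\exp(cL^d)$ distinguishable targets. A well-conditioned layer is described by Lipschitz functions of at most $n$ variables. Since all runs of layers are well conditioned, errors in these descriptions grow only linearly with the depth. This leaves about $\exp(CN(NL)^n)$ distinguishable networks. Appendix C gives the details.

## 6 Conclusions

For regular transport ODEs, the affine coupling architecture costs a factor $1+\varepsilon$ in conditioning and a polynomial number of layers. Neither padding nor log-concavity is needed, and the polynomial dependence on smoothness is unavoidable. The results concern representation only. The exponent in Theorem 3 is large and has not been optimized, and the conditioners we construct are smoothed tables of exponential size. The sharp exponents, and the size of conditioners needed for structured targets, remain open.

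# Appendices

## A Technical Lemmas

Throughout this appendix, $Q\ge d\ge2$. A number is *moderate* if it is at most $Q^C$. A smooth map $g$ is *tame* if $\|g\|_{C^p}\le Q^{C_p}$ for every $p$.

The exponents in the conclusion of each lemma depend only on the exponents in its hypotheses. The lemmas are nested a bounded number of times, so the final exponents are absolute constants. Tameness is preserved by moderate sums and by a bounded number of products, compositions and derivatives. Since $d\le Q$, it can be checked on coordinate partial derivatives.

We write $e^{\tau V}$ for the flow of $V$, and $[W,V]=(\nabla V)W-(\nabla W)V$.

### A.1 Products of Flows

**Lemma A.1.** *Let $J$ be moderate, let $V_1,\dots,V_J$ be tame vector fields, and put*
$$P(\tau,z)=e^{\tau V_J}\circ\dots\circ e^{\tau V_1}(z).$$
*There is $\tau_0>0$, with $1/\tau_0$ moderate, such that $P(\tau,z)-z$ is tame on $[-\tau_0,\tau_0]\times\mathbb R^d$. For $|\tau|\le\tau_0$,*
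$$\partial_\tau P(0,\cdot)=\sum_iV_i,\qquad\|P(\tau,\cdot)-\mathrm{id}\|_{C^1}\le Q^C|\tau| .$$
*If the list of fields consists of consecutive quadruples $(W,V,-W,-V)$, then, summing over the quadruples,*
$$\Big\|P(\tau,\cdot)-\mathrm{id}-\tau^2\sum[W,V]\Big\|_{C^1}\le Q^C|\tau|^3 .$$

*Proof.* Let $B=\max\{1,\max_i\|V_i\|_{C^1}\}$ and $\tau_0=1/(JB)$. Then $P(\tau,z)=w(J)$, where
$$w'(s)=\tau V_{\lceil s\rceil}(w(s)),\qquad w(0)=z .$$
In particular, $\|w(s)-z\|\le1$.

Let $u$ be a partial derivative of $w$ of order $p\ge1$ in $(\tau,z)$. It solves $u'=\tau\nabla V_{\lceil s\rceil}(w)u+g$ with $\|u(0)\|\le1$. Here $g$ is a sum of $O_p(1)$ terms. Each term is a derivative of $V_{\lceil s\rceil}$ of order at most $p$, applied to derivatives of $w$ of orders between $1$ and $p-1$, and possibly multiplied by $\tau$.

Grönwall's inequality gives $\|u\|\le e(1+J\sup\|g\|)$, so tameness follows by induction on $p$. The other claims follow from Taylor's formula in $\tau$, applied to $P$ and $\nabla P$, together with the standard expansion
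$$e^{-\tau V}\circ e^{-\tau W}\circ e^{\tau V}\circ e^{\tau W}=\mathrm{id}+\tau^2[W,V]+O(\tau^3).\qquad∎$$

### A.2 Superpositions of Functions of One Block

**Lemma A.2.** *Let $\theta:\{-q,\dots,q\}^m\to\mathbb R$ be arbitrary, and let $D=2qm$. There are functions $g_0,\dots,g_D:\mathbb Z^m\to[0,2\pi)$ such that*
$$\sum_{k=0}^Dg_k(u+kX)\equiv\theta(X)\pmod{2\pi}$$
*for all $u\in\mathbb Z^m$ and all $X\in\{-q,\dots,q\}^m$.*

*Proof.* By Lagrange interpolation, $\theta$ is the restriction of a real polynomial of total degree at most $D$. Homogenize it to a form $P$ of degree $D$ in $m+1$ variables, so that $P(X,1)=\theta(X)$.

The polynomial $k\mapsto P(u+kX,k)$ has degree at most $D$, and its coefficient of $k^D$ is $P(X,1)$. Taking its $D$-th finite difference gives
$$\sum_{k=0}^D\frac{(-1)^{D-k}}{k!\,(D-k)!}\,P(u+kX,k)=\theta(X).$$
Define $g_k(w)$ to be $\frac{(-1)^{D-k}}{k!(D-k)!}P(w,k)$, reduced modulo $2\pi$. ∎

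The values of $P$ may be enormous, but the reduced tables are bounded. This is why the next lemma has polynomial bounds.

**Lemma A.3.** *Let $F:\mathbb R^d\to\mathbb R$ satisfy $\|F\|_{C^2}\le Q$. There are moderate $M,D$ and tame maps $\sigma_{lk}:\mathbb R^m\to\mathbb R^n$ and $G_{lk}:\mathbb R^n\to\mathbb R$, with $\|\sigma_{lk}\|_{C^1}\le1/Q$, such that*
$$\Big\|F-\frac QM\sum_{l=1}^M\cos\Big(\sum_{k=0}^DG_{lk}\big(y+\sigma_{lk}(x)\big)\Big)\Big\|_{C^1(B_Q)}\le\frac1Q .$$

*Proof.* Set
$$r=\frac1{3Q^2\sqrt d},\qquad a=\frac{r^2}{1000\,Q^4d},\qquad q=\Big\lceil\frac{Q+1/a}a\Big\rceil,\qquad D=2qm .$$

*Step 1: one cosine is accurate at most points.* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac12+a,\frac12-a]$, and with $|\chi^{(p)}|\le C_pa^{-p}$. For a table $g$ on an integer lattice, put
$$g^\sharp(w)=\sum_vg(v)\prod_i\chi(w_i-v_i).$$
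The summands have disjoint supports. Hence $g^\sharp$ is tame whenever $\sup\|g\|$ and the dimension of the lattice are moderate. Also, $g^\sharp(w)=g(v)$ if $\|w-v\|_\infty\le\frac12-a$.

For $X\in\mathbb Z^m$, let $\iota(X)=(X,0)\in\mathbb Z^n$ if $\|X\|_\infty\le q$, and $\iota(X)=0$ otherwise. Define
$$\sigma(x)=\iota^\sharp(x/a),\qquad\lambda=\min\Big\{\frac{a^2}{Dq},\ \frac1{QD\|\sigma\|_{C^1}}\Big\},\qquad\sigma_k=k\lambda\sigma .$$
Then $1/\lambda$ is moderate, and $\|\sigma_k\|_{C^1}\le1/Q$ for $k\le D$.

For each $Y\in\mathbb Z^n$, apply Lemma A.2 to $\theta(X)=\arccos(F(aX,aY)/Q)$, and call the resulting tables $g_k(Y,\cdot)$. Writing $y'$ for the first $m$ coordinates of $y$, put
$$G_k(y)=g_k^\sharp(y/a,\,y'/\lambda),\qquad H(z)=Q\cos\Big(\sum_{k=0}^DG_k\big(y+\sigma_k(x)\big)\Big).$$
These functions are tame.

Call $z$ *good* if there are integer vectors $X,Y,u$, with $\|X\|_\infty\le q$, such that
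$$\|x/a-X\|_\infty,\ \ \|y/a-Y\|_\infty,\ \ \|y'/\lambda-u\|_\infty\ \le\ \tfrac12-2a .$$
At a good point, $\sigma_k(x)=k\lambda(X,0)$. Adding this vector to $y$ shifts $y'/\lambda$ by exactly $kX$, and shifts each coordinate of $y/a$ by at most $Dq\lambda/a\le a$. Therefore
$$G_k\big(y+\sigma_k(x)\big)=g_k(Y,u+kX).$$
It follows that $H(z)=F(aX,aY)$, so $|H-F|\le Qa\sqrt d$ at good points. At all points, $|H-F|\le2Q$.

*Step 2: smoothing gives $C^1$ accuracy.* Fix $z\in B_Q$ and let $\xi\sim\mathcal N(0,I_d)$. We bound the probability that $z+r\xi$ is not good.

There are at most $2d$ scalar rounding conditions. Each excludes a periodic set that has period $\varpi\in\{a,\lambda\}$ and occupies a fraction $4a$ of the line. The density of $r\xi_i$ is unimodal with maximum below $1/(2r)$. Its sum over any translate of $\varpi\mathbb Z$ is therefore at most $1/\varpi+1/r\le2/\varpi$. So each condition fails with probability at most $8a$.

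The condition $\|X\|_\infty\le q$ can fail only if $|r\xi_i|>1/a$ for some $i$, which has probability at most $da^2$. The total failure probability is at most $17da$. Consequently,
$$\mathbb E\,|(H-F)(z+r\xi)|^2\le Q^2a^2d+68Q^2da\le\Big(\frac r{3Q}\Big)^2 .$$

Write $\bar H(z)=\mathbb EH(z+r\xi)$, and define $\bar F$ in the same way. Gaussian integration by parts gives
$$\nabla(\bar H-\bar F)(z)=r^{-1}\,\mathbb E\big[(H-F)(z+r\xi)\,\xi\big].$$
By the Cauchy–Schwarz inequality in each unit direction, $\|\bar H-\bar F\|_{C^1(B_Q)}\le1/(3Q)$. We also have $\|\bar F-F\|_{C^1}\le Qr\sqrt d=1/(3Q)$.

*Step 3: sampling.* Let $B\ge1$ be a moderate bound on $\|H\|_{C^2}$. For independent standard Gaussians $\xi_1,\dots,\xi_M$, put
$$\Delta=\frac1M\sum_{l=1}^MH(\cdot+r\xi_l)-\bar H .$$
Take a $1/(12QB)$-net of $B_Q$ with at most $(36Q^2B)^d$ points. By Hoeffding's inequality, $|\Delta|$ and all $|\partial_i\Delta|$ are at most $1/(6Q\sqrt d)$ on the net, except with probability at most
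$$2(d+1)(36Q^2B)^d\exp\Big(-\frac M{72\,dQ^2B^2}\Big).$$
This is less than $1$ for a moderate $M$. Fix a successful sample. Since $\|\Delta\|_{C^2}\le2B$, we obtain $\|\Delta\|_{C^1(B_Q)}\le1/(3Q)$.

Each translate of $H$ has the required form, with $G_k$ and $\sigma_k$ replaced by translates. Adding the three errors proves the lemma. ∎

### A.3 Brackets of Coupling Fields

Let $D$ be moderate, and let $\sigma_k$, $G_k$ and $\zeta:\mathbb R\to\mathbb R$ be tame. Put $\Theta(z)=\sum_{k=0}^DG_k(y+\sigma_k(x))$, and let $\mathbf e=\mathbf e_{y_j}$. For $\delta>0$, define the coupling layers
$$S_k(x,y)=(x,\,y+\sigma_k(x)),\qquad T_k(z)=z+\delta\,G_k(y)\,\mathbf e_{x_1},$$
and the network
$$\varphi=(S_D^{-1}T_DS_D)\circ\dots\circ(S_0^{-1}T_0S_0).$$
With $\psi_1(z)=\cos(x_1/\delta)$ and $\psi_2(z)=\sin(x_1/\delta)$, set
$$V_i=\psi_i\,\zeta(y_j)\,\mathbf e,\qquad W_i=(\psi_i\circ\varphi)\,(\nabla\varphi)^{-1}\mathbf e .$$

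**Lemma A.4.** *For $0<\delta\le Q^{-C}$,*
$$\big\|[W_1,V_1]+[W_2,V_2]-\zeta'(y_j)\cos\Theta\;\mathbf e\big\|_{C^1}\le Q^C\delta .$$
*Every product of consecutive triples in $\varphi$ or $\varphi^{-1}$ is within $Q^C\delta$ of the identity in $C^1$. If $1/\delta$ is moderate, then $V_i$ and $W_i$ are tame.*

*Proof.* The triple $S_k^{-1}T_kS_k$ is the time-$\delta$ flow of the tame field
$$G_k\big(y+\sigma_k(x)\big)\,\big(\mathbf e_{x_1}-(0,\partial_{x_1}\sigma_k(x))\big).$$
The $x_1$ components of these fields sum to $\Theta$. Lemma A.1 gives the claim about products of triples. It also shows that $\varphi-\mathrm{id}$ and $\varphi^{-1}-\mathrm{id}$ are tame jointly in $(\delta,z)$.

Hence the following are jointly tame as well:
$$U=(\nabla\varphi)^{-1}\mathbf e=(\nabla\varphi^{-1})(\varphi)\,\mathbf e,\qquad c=\cos\frac{\varphi(z)_{x_1}-x_1}\delta .$$
For $c$, note that the quotient is the average of $\partial_\delta\varphi_{x_1}$ over $[0,\delta]$. At $\delta=0$ we have $U=\mathbf e$ and $c=\cos\Theta$.

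Write $Z=\zeta(y_j)\mathbf e$ and $w_i=\psi_i\circ\varphi$. Then $\psi_1w_1+\psi_2w_2=c$. Since $\psi_i$ does not depend on $y$, we have exactly
$$Z\cdot\nabla\psi_i=0,\qquad U\cdot\nabla w_i=0 .$$
The product rule now gives
$$\begin{aligned}\sum_i[w_iU,\psi_iZ]&=\sum_i\Big(\psi_iw_i[U,Z]+w_i(U\cdot\nabla\psi_i)Z-\psi_i(Z\cdot\nabla w_i)U\Big)\\&=c\,[U,Z]+(U\cdot\nabla c)\,Z-(Z\cdot\nabla c)\,U .\end{aligned}$$
The final expression contains no rapidly oscillating factor and is jointly tame in $(\delta,z)$. At $\delta=0$, its last two terms cancel and the first equals $\zeta'(y_j)\cos\Theta\,\mathbf e$. The mean value theorem in $\delta$ gives the estimate.

Finally, $\psi_i$ is tame when $1/\delta$ is moderate, which proves the last claim. ∎

### A.4 Proof of Proposition 6

Multiply $v$ by a cutoff that equals $1$ on $B_R$ and vanishes outside $B_{R+1}$. We may then assume that $\|v\|_{C^2}$ is moderate. Put $\omega=\eta/(100(R+2))$, and fix a tame $\zeta$ with $\zeta(s)=s$ for $|s|\le R+2$.

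**Reduction to the $y$ directions.** We use $d$ pairs $(A_\alpha,\mathbf e_\alpha)$, each consisting of a linear coupling layer and a coordinate direction in the $y$ block:

- $A_\alpha=\mathrm{id}$ and $\mathbf e_\alpha=\mathbf e_{y_j}$, for $j\le n$;
- $A_\alpha z=z+\omega y_1\mathbf e_{x_i}$ and $\mathbf e_\alpha=\mathbf e_{y_1}$, for $i\le m$.

The vectors $A_\alpha\mathbf e_\alpha$ are $\mathbf e_{y_j}$ and $\mathbf e_{y_1}+\omega\mathbf e_{x_i}$, so they form a basis. Hence
$$v(z)=\sum_\alpha F_\alpha(A_\alpha^{-1}z)\,A_\alpha\mathbf e_\alpha ,$$
where each $\|F_\alpha\|_{C^2}$ is moderate.

**Approximation by brackets.** Choose a moderate $Q'\ge\max\{Q,d/\omega,\max_\alpha\|F_\alpha\|_{C^2}\}$. Apply Lemma A.3 to each $F_\alpha$, with $Q'$ in place of $Q$.

Apply Lemma A.4 to each of the resulting cosines. Take $1/\delta$ moderate, and large enough for two conditions to hold:

- the bracket error is at most $\omega/(dQ')$;
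- all $T_k^{\pm1}$, and all products of consecutive triples, are within $\omega$ of the identity in $C^1$.

Multiply each $W_i$ by $Q'/M$, and push both fields of each pair forward by $A_\alpha$. Pushforward commutes with brackets and increases $C^1$ norms by a factor of at most $4$. Moreover $A_\alpha^{-1}B_R\subset B_{R+1}\subset B_{Q'}$, and $\zeta'(y_j)=1$ on $B_{R+1}$. We obtain $2dM$ pairs of tame fields $(W,V)$ with
$$\Big\|v-\sum[W,V]\Big\|_{C^1(B_R)}\le8\omega .$$

Let $\Psi$ be the product of the flows of the quadruples $(W,V,-W,-V)$ for time $\tau=\sqrt h$. None of the fields depends on $h$. By Lemma A.1, $\Psi=\mathrm{id}+h(v+\mathcal E)$ with
$$\|\mathcal E\|_{C^1(B_R)}\le8\omega+Q^C\sqrt h\le\eta ,$$
provided $h$ is below a fixed inverse power of $Q$.

**Factorization into layers.** Dropping indices, the flows are
$$e^{\pm\tau W}=A\circ\varphi^{-1}\circ g_W\circ\varphi\circ A^{-1},\qquad e^{\pm\tau V}=A\circ g_V\circ A^{-1}.$$
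The map $g_W(z)=z\pm\tau(Q'/M)\psi_i(z)\,\mathbf e$ is a coupling layer, because $\psi_i$ depends only on $x$.

The map $g_V$ is the time-$(\pm\tau)$ flow of $\psi_i\zeta(y_j)\mathbf e$. Once $e^\tau(R+1)\le R+2$, it agrees on $B_{R+1}$ with the coupling layer
$$y_j\mapsto e^{\pm\tau\psi_i}\,y_j . \tag{3}$$
The total number of factors is $O(dMD)$, which is moderate.

**Prefixes.** Every prefix of this list of factors is a composition of at most seven maps:

- a product of complete flows;
- the maps $A^{-1}$ and $\varphi$;
- one of $g_W$ and $g_V$;
- a product of consecutive triples;
- at most two of the layers $S_k,T_k^{\pm1}$.

Let $h$ be below a fixed inverse power of $Q$. By Lemma A.1 and the choices above, each of these maps $\Gamma$ satisfies
$$\|\nabla\Gamma-I_d\|\le\omega,\qquad\|\Gamma(z)-z\|\le\omega(1+\|z\|)$$
on all of $\mathbb R^d$. Thus every prefix moves points of $B_R$ by at most $7\eta/100$, and its Jacobian is within $(1+\omega)^7-1\le\eta$ of $I_d$.

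In particular, for inputs in $B_R$, each $g_V$ is evaluated in the interior of $B_{R+1}$. Replacing it by the layer (3) therefore changes no prefix on $B_R$. This gives the required network. ∎

### A.5 Proof of Lemma 7

The density of $(\Phi_t^{-1})_\#\rho(t)$ is $u(t,w)=\rho(t,\Phi_t(w))\det\nabla\Phi_t(w)$. By Liouville's formula and (1),
$$\partial_tu(t,w)=\big[\nabla\cdot(\rho(\tilde b-b))\big](t,\Phi_t(w))\,\det\nabla\Phi_t(w).$$
TV distance is invariant under diffeomorphisms, so the left side of the lemma equals $\frac12\|u(T)-u(0)\|_{L^1}$. Bound this by $\frac12\iint|\partial_tu|$ and change variables to $z=\Phi_t(w)$. ∎

## B Proof of Theorem 3

### B.1 Construction and Interpolation of the Network

Enlarge $R$ if necessary, so that $R\ge2L/\varepsilon$. Put
$$R'=R+L+2,\qquad\eta=\frac\varepsilon{100\,dL^2},\qquad Q=\max\{d,\ 1/\eta,\ L(R'+3)\}.$$
Let $C\ge3$ be a constant for which Proposition 6 holds. Set $J=\lceil Q^C\rceil$, $h=T/J$ and $t_k=kh$. Then $hL^2\le\eta$ and $hQ^2\le1$.

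For $0\le k<J$, apply Proposition 6, with radius $R'+1$, to the averaged field
$$b_k=\frac1h\int_{t_k}^{t_{k+1}}b(t,\cdot)\,dt .$$
Let $f$ be the composition of the resulting $J$ blocks. Its depth is at most $JQ^C$, which is bounded by an absolute power of $dLR/\varepsilon$.

Multiply the error field of block $k$ by a smooth cutoff that equals $1$ on $B_{R'}$, vanishes outside $B_{R'+1}$, and has gradient at most $2$. Call the result $\mathcal E_k$, so that $\|\mathcal E_k\|_{C^1}\le3\eta\le1$. On $B_{R'}$, block $k$ coincides with the Euler map
$$\Psi_k=\mathrm{id}+h(b_k+\mathcal E_k).$$

For $z\in B_{R'}$, put $u=\max\{1,\|z\|\}$. Assumption 1 gives
$$\|\Psi_k(z)\|^2\le u^2+2h(L+1)u+h^2Q^2\le\big(u+h(L+2)\big)^2 .$$
By induction, Euler iterates that start in $B_R$ remain in $B_{R'}$. Hence $f$ agrees on $B_R$ with $\Phi_T:=\Psi_{J-1}\circ\dots\circ\Psi_0$. By Markov's inequality,
$$\mathrm{TV}\big(f_\#\rho(0),(\Phi_T)_\#\rho(0)\big)\le L/R\le\varepsilon/2 . \tag{4}$$

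Following Liu et al. (2025), we interpolate each step. For $t\in[t_k,t_{k+1}]$, let
$$F_t(w)=w+\int_{t_k}^t\big(b(s,w)+\mathcal E_k(w)\big)\,ds .$$
Since $\|\nabla F_t-I_d\|\le2hL\le\frac12$, the map $F_t$ is a diffeomorphism with a $2$-Lipschitz inverse, and $\|(\nabla F_t)^{-1}-I_d\|\le4hL$. The maps $\Phi_t=F_t\circ\Psi_{k-1}\circ\dots\circ\Psi_0$ form the exact flow of
$$\tilde b(t,z)=b(t,w)+\mathcal E_k(w),\qquad w=F_t^{-1}(z).$$

### B.2 Controlling the Velocity and Divergence Errors

We have $\|w-z\|\le2\|F_t(z)-z\|\le4hL(1+\|z\|)$. Therefore
$$\|\tilde b(t,z)-b(t,z)\|\le L\|w-z\|+3\eta\le7\eta(1+\|z\|).$$
The chain rule gives $\nabla\tilde b(t,z)=(\nabla b(t,w)+\nabla\mathcal E_k(w))\,\nabla F_t(w)^{-1}$. Hence
$$\|\nabla\tilde b(t,z)-\nabla b(t,z)\|\le8hL^2+3\eta+L\|w-z\|\le15\eta(1+\|z\|).$$
The divergence error is at most $d$ times this quantity. Lemma 7, the Cauchy–Schwarz inequality and Assumption 2 now yield
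$$\mathrm{TV}\big((\Phi_T)_\#\rho(0),\rho(T)\big)\le\tfrac{15}2\,\eta\,(1+L)(d+L)\le12\,\eta dL^2\le\varepsilon/2 .$$
Together with (4), this proves the first claim of the theorem.

### B.3 Controlling the Conditioning

For $z\ne z'$, write $\Psi_k(z)-\Psi_k(z')=(I_d+h\mathcal J)(z-z')$, where $\mathcal J$ is the average of $\nabla(b_k+\mathcal E_k)$ along the segment. Then $\|\mathcal J\|\le2L$.

For a unit vector $u$, put $s=h\langle u,\mathcal Ju\rangle$. We have
$$s-s^2\le\log(1+s)\le\log\|(I_d+h\mathcal J)u\|\le s+2h^2L^2,\qquad s^2\le4h\eta .$$
So step $k$ changes the logarithm of any distance by an amount in
$$\Big[-\int_{t_k}^{t_{k+1}}\ell_-\,dt-7h\eta,\ \ \int_{t_k}^{t_{k+1}}\ell_+\,dt+7h\eta\Big].$$

By Proposition 6, a prefix of a single block changes logarithms of distances in the convex set $B_{R'}$ by at most $2\eta$. Every $f_{1:i}$ consists of complete blocks followed by one such prefix. The ratio in the definition of conditioning therefore lies in
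$$\big[e^{-11\eta}/K_-,\ e^{11\eta}K_+\big].$$
For a single layer, we compare two prefixes of the same block, and the ratio lies in $[e^{-4\eta},e^{4\eta}]$. Since $e^{11\eta}\le1+\varepsilon$, the second and third claims follow. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 4.* Let $z_1\sim\rho_*$, $I_t=tz_1$ and $\gamma=\sqrt{1-t^2}$. Choose $T$ so that $\gamma(T)=\varepsilon/(4\kappa d)$. The velocity is
$$b(t,z)=\gamma^{-2}\big(\mathbb E[z_1\mid z]-tz\big).$$

The conditional law of $z_1$ has a potential whose Hessian lies between $\gamma^{-2}I_d$ and $(\kappa+t^2\gamma^{-2})I_d$. By the Brascamp–Lieb and Cramér–Rao inequalities, its covariance $\Sigma$ satisfies
$$(\kappa+t^2\gamma^{-2})^{-1}I_d\preceq\Sigma\preceq\gamma^2I_d .$$
Formula (2) then gives
$$-\frac{t(\kappa-1)}{\kappa-(\kappa-1)t^2}\,I_d\ \preceq\ \nabla b=\frac t{\gamma^2}\Big(\frac\Sigma{\gamma^2}-I_d\Big)\ \preceq\ 0 .$$
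The fraction on the left integrates to $\frac12\log\kappa$ over $[0,1]$. Thus $K_+=1$ and $K_-\le\sqrt\kappa$.

We next verify the assumptions. The conditional law has Poincaré constant at most $\gamma^2$, so its centered one-dimensional marginals have fourth moments at most $5\gamma^4$. By (2) and Hölder's inequality, $\|\nabla^2b\|\le3\gamma^{-3}$.

At $z=0$, the conditional potential is minimized at the origin, and integration by parts gives $\mathbb E[\|z_1\|^2\mid z=0]\le d\gamma^2$. Hence $\|b(t,0)\|\le\sqrt d/\gamma$. Since $\nabla b\preceq0$, we also have $\langle z,b(t,z)\rangle\le\langle z,b(t,0)\rangle$. Finally, $\mathbb E\|z_t\|^2\le d$. Both assumptions therefore hold with $L=\kappa+3d\,\gamma(T)^{-3}$.

It remains to compare $\rho(T)$ with $\rho_*$. Apply Lemma 7 to the constant path $\rho_*$, for which $b=0$.

- Dilation by $T$ costs at most $\frac12\log(1/T)\,\mathbb E|d-\langle z,\nabla U\rangle|\le d\log(1/T)$, because $\langle z,\nabla U\rangle$ is nonnegative with mean $d$.
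- Translation by $w$ costs at most $\frac12\|w\|\,\mathbb E\|\nabla U\|\le\frac12\|w\|\kappa\sqrt d$.

Convolution does not increase TV distance. Averaging over $w=\gamma(T)\xi$ gives
$$\mathrm{TV}(\rho(T),\rho_*)\le d\,\gamma(T)^2+\tfrac12\kappa d\,\gamma(T)\le\varepsilon/2 .$$
Now apply Theorem 3 with accuracy $\varepsilon/2$. ∎

*Proof of Corollary 5.* Let $(z_0,z_1)$ be any coupling of $\mu_0$ and $\mu_1$. Take $T=1$, $I_t=(1-t)z_0+tz_1$ and $\gamma=(1-t)\gamma_0+t\gamma_1$. Substituting $\xi=(z_t-I_t)/\gamma$ gives
$$b(t,z)=\frac{\dot\gamma}\gamma\,z+\mathbb E[\Lambda\mid z],\qquad\Lambda=\frac{\gamma_0z_1-\gamma_1z_0}\gamma .$$

Put $\theta=t\gamma_1/\gamma$. It increases from $0$ to $1$, with $\dot\theta=\gamma_0\gamma_1/\gamma^2$. We have
$$\|\Lambda\|\le\gamma\,\dot\theta\,(r_0+r_1),\qquad\|I_t\|\le\gamma\big((1-\theta)r_0+\theta r_1\big).$$
By (2) and $\dot\gamma\le0$, we may take
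$$\ell_+=\dot\theta\,(r_0+r_1)\big((1-\theta)r_0+\theta r_1\big),\qquad\ell_-=\ell_+-\dot\gamma/\gamma .$$
Their integrals are $(r_0+r_1)^2/2$ and $(r_0+r_1)^2/2+\log(\gamma_0/\gamma_1)$.

Formula (2) also gives $\|\nabla^2b\|\le8\gamma^{-4}\sup\|\Lambda\|\sup\|I_t\|^2$. Moreover $\langle z,b\rangle\le\|z\|\sup\|\Lambda\|$ and $\mathbb E\|z_t\|^2\le\sup\|I_t\|^2+d\gamma^2$. Both assumptions thus hold with $L$ polynomial in the stated parameters. ∎

## C Proof of Theorem 8

In this appendix, constants may depend on $d$, $K$ and $R$.

### C.1 Counting the Networks

**Lemma C.1.** *Let $R\ge1$, $N\ge1$ and $0<\delta\le1$. There is a family of at most $\exp(CN(N/\delta)^n)$ maps with the following property. For every network $f$ of depth at most $N$ that is $(K,K)$-conditioned on $B_{R+2}$, the map $f-f(0)$ is within $\delta$ of a member of the family, uniformly on $B_R$.*

*Proof.* Add identity layers to make the depth exactly $N$. Replace each prefix $f_{1:i}$ by $f_{1:i}-f_{1:i}(0)$. This preserves the conditioning and the coupling form of the layers.

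Put $\Omega_i(r)=f_{1:i}(B_r)$, so that $\Omega_i(R+2)\subset B_{K(R+2)}$. Prefixes are homeomorphisms of $\mathbb R^d$, so the boundary of $\Omega_i(R+2)$ is the image of the sphere. It has distance at least $1/K$ from $\Omega_i(R+1)$. Hence
$$\Omega_i(R+1)+B_{1/K}\subset\Omega_i(R+2). \tag{5}$$

Suppose $f_{i+1}(x,y)=(x,\alpha(x)\odot y+g(x))$. The other type of layer is treated in the same way. This map is bounded and $K$-Lipschitz on $\Omega_i(R+2)$.

Let $(x,y)\in\Omega_i(R+1)$ and $\|x'-x\|\le1/(2K)$. By (5), both $(x',y)$ and $(x',y)+\mathbf e_{y_j}/(2K)$ lie in $\Omega_i(R+2)$. The $y_j$ coordinates of their images differ by $\alpha_j(x')/(2K)$. It follows that $\|\alpha(x')\|\le C$ and $\|\alpha(x')-\alpha(x)\|\le C\|x'-x\|$. Subtracting $\alpha\odot y$ from the output gives the same bounds for $g$.

Thus $\alpha$ and $g$ are bounded and $C$-Lipschitz on the projection of $\Omega_i(R+1)$, where distant pairs of points are handled by boundedness. Extend them to bounded $C$-Lipschitz maps on a fixed ball.

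Bounded Lipschitz maps of at most $n$ variables on a ball admit uniform $\nu$-nets of size $\exp(C\nu^{-n})$ (Kolmogorov and Tikhomirov, 1959). So there is a fixed dictionary of $\exp(C\nu^{-n})$ maps that contains, for each $i$, some $\tilde f_{i+1}$ within $\nu$ of $f_{i+1}$ on $\Omega_i(R+1)$. Take $\nu=\delta/(K^2N)$.

For $z\in B_R$, let $\tilde z_0=z$, $\tilde z_{i+1}=\tilde f_{i+1}(\tilde z_i)$ and $w_i=f_{1:i}^{-1}(\tilde z_i)$. If $w_i\in B_{R+1}$, then $\|\tilde z_{i+1}-f_{1:i+1}(w_i)\|\le\nu$. By (5), $w_{i+1}\in B_{R+2}$, and so $\|w_{i+1}-w_i\|\le K\nu$.

Induction gives $\|w_i-z\|\le iK\nu\le1$ for all $i$. Therefore $\|\tilde z_N-f_{1:N}(z)\|\le NK^2\nu=\delta$. Counting the sequences of $N$ dictionary elements completes the proof. ∎

### C.2 Constructing Separated Targets

Fix a smooth nonzero $\beta\ge0$, supported in $[\frac14,\frac34]^d$, with $\|\beta\|_{C^2}\le\frac12$. Let $M$ be a positive integer and $\mathcal V=\{0,\dots,M-1\}^d$. For a word $w\in\{0,1\}^{\mathcal V}$, define
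$$b_w(z)=\frac1M\sum_{v\in\mathcal V}w_v\,\beta(Mz-v)\,\mathbf e_{x_1}.$$
Transport $\rho_0=\mathcal N(0,I_d)$ along $b_w$, and let $\rho_w$ be the law at time $1$.

We have $\|b_w\|_{C^1}\le\frac12$ and $\|\nabla^2b_w\|\le M/2$, so $K_\pm\le e^{1/2}$. On each grid cell, the flow is either the identity or a rescaled copy of the flow of $\beta\mathbf e_{x_1}$. The change of variables formula then bounds the score by $C(M+\|z\|)$. Both assumptions hold whenever $L\ge C_dM$, and we take $M=\lfloor L/C_d\rfloor$.

By the Gilbert–Varshamov bound, there is a set $\mathcal W$ of at least $e^{M^d/8}$ words with pairwise Hamming distance at least $M^d/4$.

Let $\Phi$ be the time-one flow of $\beta\mathbf e_{x_1}$. Choose a smooth $g$ supported in $(0,1)^d$, with $|g|\le1$ and $g(z)=x_1$ on $[\frac14,\frac34]^d$. Then $g\circ\Phi-g$ is nonnegative and has positive integral. For distinct $w,w'\in\mathcal W$, set
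$$G(z)=\sum_v(w_v-w_v')\,g(Mz-v).$$
This function satisfies $|G|\le1$ and is $CM$-Lipschitz. Since $\rho_0$ is bounded below on the unit cube,
$$\int G\,d(\rho_w-\rho_{w'})=\sum_v(w_v-w_v')^2\int(g\circ\Phi-g)(Mz-v)\,\rho_0(z)\,dz\ \ge\ c_1, \tag{6}$$
where $c_1\in(0,1]$ depends only on $d$.

Put $\varepsilon_0=c_1/16$. Choose $R\ge1$ with $\rho_0(B_R^c)\le\varepsilon_0$, and let $R_0=R+2$. Suppose that each $\rho_w$, for $w\in\mathcal W$, is within $\varepsilon_0$ in TV of $(f^w)_\#\rho_0$, where $f^w$ has depth at most $N$ and is $(K,K)$-conditioned on $B_{R_0}$. Then (6) gives
$$c_1\le4\varepsilon_0+2\rho_0(B_R^c)+CM\sup_{B_R}\|f^w-f^{w'}\| .$$
So these networks are pairwise at least $c_2/M$ apart on $B_R$, for a constant $c_2>0$.

The values $f^w(0)$ are bounded. Indeed, $(f^w)_\#\rho_0(B_{R+1})\ge1-2\varepsilon_0>\rho_0(B_R^c)$, so $f^w$ sends some point of $B_R$ into $B_{R+1}$. Hence $\|f^w(0)\|\le R+1+KR$.

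Apply Lemma C.1 with $\delta=c_2/(5M)$, and take a $\delta$-net for the values $f^w(0)$. No two of the networks can share both approximations, since they would then be within $4\delta$ of each other. Therefore
$$e^{M^d/8}\le(CM)^d\exp\big(CN^{n+1}M^n\big).$$
For large $M$, this forces $N^{n+1}\ge cM^{d-n}=cM^m$. Some target $\rho_w$ thus requires depth at least $cL^{m/(n+1)}$. ∎
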